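# Exact Minimax Rates for Gaussian Distillation using the Deep Latent Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian distillation summarizes $n$ teacher models, evaluated at $m$ design points, by a Gaussian process whose mean and factor loadings are the outputs of one network. The Hellinger rate that Park et al. (2025) give for this deep latent factor (DLF) model requires $m$ to be fixed, and it is slower than the parametric rate. We determine the minimax Hellinger risk up to constant factors, uniformly in $n$, $m$ and the noise level. The result covers separated designs, any Hölder smoothness, and eigenvalue bounds that include polynomial decay, exponential decay and finite rank. No eigengap is assumed. A penalized maximum likelihood estimator whose heads have unequal resolutions attains the rate adaptively, with no logarithmic loss. The fully trained sparse network of Park et al. attains it up to a factor $\log^3(2m)$.

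## 1 Introduction

An ensemble of deep neural networks (DNNs) expresses uncertainty through the disagreement of its members, but it is expensive to store and evaluate. Park, Lee, Shin, Ohn and Kim [1] regard the members as draws from a Gaussian process and fit its mean and factor loadings by a student DNN. Their main theorem bounds the Hellinger error of the sieve maximum likelihood estimator (MLE) at a fixed set of design points.

In practice the design is a training or validation set, so its size $m$ cannot be treated as a constant. Adding design points gives more information about each loading, but it also enlarges the vector whose law must be learned. A fixed-design analysis sees neither effect.

We quantify both. Suppose that the mean and loadings are $\beta$-Hölder on $[0,1]^d$, that the $j$-th eigenvalue is at most $a_j$, and that the noise variance is $\sigma^2$. Put

$$
s=\frac\beta d,\qquad \rho=\frac1{2s+1},\qquad M=\frac m{\sigma^2},\qquad b_j=\max\{a_j,(a_j/m)^{1-\rho}\},
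$$

$$
w_0=1,\qquad w_j=\min\{1,Mb_j\}\ \ (j\ge1),\qquad k_j=\min\{m,(nMw_j)^\rho\}.
$$

Under the conditions of Section 2.1, the minimax squared Hellinger risk is of order

$$
\epsilon_{n,m}^2=\min\{1,R\},\qquad R=\sum_{j=0}^m\min\Big\{w_j^2,\frac{k_j}n\Big\}.\tag{1}
$$

Here $w_j$ is the effective signal-to-noise ratio of factor $j$, and $j=0$ stands for the mean. Each factor is either discarded at cost $w_j^2$ or fitted with about $k_j$ parameters.

The paper makes four contributions.

- We prove the lower bound (1), which holds even when the noise level is known.
- We construct a penalized MLE that attains (1) without knowing the smoothness, the eigenvalue bounds or the noise level.
- We show that the estimator of [1], with a suitable architecture, attains (1) up to $\log^3(2m)$.
- We derive explicit phase transitions. When $\beta>d/2$, $\sigma=1$ and only smoothness is assumed, uniform consistency is possible if and only if $m=o(n^{\max\{1/2,\ \beta/d-1/4\}})$.

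## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\lambda_i(G)$ for the $i$-th largest eigenvalue of $G$. The Hölder ball of smoothness $\beta$ and radius $K$ on $[0,1]^d$ is $\mathcal H_d^\beta(K)$. The Hellinger distance is given by $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, so that $h^2\le\min\{2,\mathrm{KL}\}$.

Constants in $\lesssim$ and $\asymp$ depend only on the quantities $d,\beta,\bar\beta,K,\delta,A,\gamma$ introduced below. They never depend on $n$, $m$ or $\sigma$.

### 2.1 Problem formulation

The design $\mathcal D=\{x_1,\dots,x_m\}\subset[0,1]^d$ is assumed to be separated: for some $\delta\in(0,1]$,

$$
\|x_u-x_v\|_\infty\ge\delta m^{-1/d}\qquad(u\ne v).\tag{2}
$$

This covers regular grids and every fixed set of distinct points. For a function $f$, let $f_{\mathcal D}=(f(x_u))_{u\le m}$. We observe independent vectors $Y_1,\dots,Y_n$ with law

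$$
p_*=\mathcal N(\phi_{0,\mathcal D},\ \Gamma+\sigma^2\mathbb I),\qquad \Gamma=\sum_{j\ge1}\phi_{j,\mathcal D}\phi_{j,\mathcal D}^\top,\qquad 0<\sigma\le1.
$$

Here $\phi_0$ is the mean function, and $\phi_j=\sqrt{\lambda_j}\psi_j$ are the scaled eigenfunctions of the covariance kernel in $L^2([0,1]^d)$.

Let $\mathcal F$ be the set of such laws for which all $\phi_j$, $j\ge0$, lie in $\mathcal H_d^\beta(K)$, and $\phi_1,\phi_2,\dots$ are orthogonal with $\|\phi_j\|_{L^2}^2\le a_j$. The sequence $(a_j)$ is nonnegative and nonincreasing. We assume that for some $A\ge1$ and $\gamma>\max\{1,1/(2s)\}$,

$$
a_j\le Aj^{-2s},\qquad a_i\le A(j/i)^\gamma a_j\quad(i\ge j\ge1).\tag{3}
$$

The first inequality only records what smoothness already implies. For large $j$, a space of piecewise polynomials of dimension at most $j/2$ approximates every $\phi_i$ within $O(j^{-s})$. One of the orthonormal functions $\psi_1,\dots,\psi_j$ has squared distance at least $1/2$ from this space, so $\lambda_j\lesssim j^{-2s}$. In particular, when $s>1/2$, the choice $a_j=Aj^{-2s}$ with $A$ large places no restriction on the eigenvalues.

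### 2.2 Review of convergence rates

**The DLF model.** Let $\Theta(L,r,S,q)$ be the set of ReLU networks with depth $L$, width $r$, at most $S$ nonzero parameters, all in $[-1,1]$, and $q+1$ outputs truncated to $[-B,B]$. The outputs serve as the mean and $q$ loadings. For fixed $\mathcal D$ and $L\asymp\log n$, under growth conditions on the architecture, Theorem G.2 of [1] bounds the squared Hellinger error of the MLE in probability by a multiple of

$$
q\Big(\frac S{\log n}\Big)^{-2\beta/d}+\sum_{j>q}\lambda_j^2+\frac{S\log^2n}n.\tag{4}
$$

The argument combines the sieve theory of Wong and Shen [2] with the network bounds of Schmidt-Hieber [3].

**Functional data.** Paul and Peng [4] study likelihood estimation of a fixed number of smooth principal components. Amini and Wainwright [5] give rates for a fixed-dimensional principal subspace from sampled curves, and Koltchinskii, Lounici and Tsybakov [6] treat low-rank kernels in white noise. On common grids, optimal rates are known for the kernel in supremum norm [7] and for individual eigenfunctions [8]. Terada and Yara [9] analyze DNN estimators of the kernel in $L^2$.

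Closest in form to (1) is the work of Yan and Yao [10]. They find minimax rates for eigenfunctions of growing index, under eigengap conditions and with independent random designs on $[0,1]$. Their rates also depend on the per-curve signal-to-noise ratio $m\lambda_j$.

These results concern other losses. A squared entrywise error of order $1/n$ for the kernel, for example, yields only $h^2\lesssim m^2/(n\sigma^4)$. To our knowledge, the minimax rate for the joint law over $\mathcal F$ was not known.

## 3 The Proposed Method

Formula (1) suggests giving weak factors fewer parameters than strong ones. We do this with a fixed multiresolution body and trainable linear heads.

### 3.1 A DLF model with unequal resolutions

Fix an upper bound $\bar\beta$ on the smoothness. Let $\bar l$ be the least integer with $2^{-\bar l}\le\delta m^{-1/d}/2$, so that $m\le2^{\bar ld}\lesssim m$. For $0\le l\le\bar l$, the features of level $l$ are

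$$
x\mapsto x^\iota\prod_{i=1}^d(1-|2^lx^{(i)}-u_i|)_+,\qquad u\in\{0,\dots,2^l\}^d,\quad|\iota|<\bar\beta,
$$

where $\iota$ is a multi-index and $x^{(i)}$ is the $i$-th coordinate. Let $N_l\asymp2^{ld}$ count the features of level at most $l$, and put $\tau=2^{-d-1-\bar l\bar\beta}$.

The body computes each feature by a ReLU subnetwork with uniform error at most $\tau/\sqrt{mN_{\bar l}}$; see Lemma A.3. Let $F_l$ be the $m\times N_l$ matrix of its outputs of level at most $l$ on $\mathcal D$.

For $\ell=(l_0,\dots,l_q)$ with $0\le q\le m$ and $\bar l\ge l_0\ge\dots\ge l_q\ge0$, define

$$
\mathcal P_\ell=\Big\{\mathcal N\Big(g_0,\ \sum_{j=1}^qg_jg_j^\top+t\mathbb I\Big):g_j\in\operatorname{range}F_{l_j},\ t>0\Big\},\qquad D_\ell=\sum_{j=0}^qN_{l_j}.
$$

Thus $D_\ell$ is the number of head weights.

### 3.2 Estimation of the heads and their resolutions

The estimator $\hat p$ maximizes

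$$
\sum_{i=1}^n\log p(Y_i)-C_0D_\ell\qquad\text{over }p\in\mathcal P_\ell,\ \ D_\ell\le c_0n.\tag{5}
$$

The constants $c_0,C_0$ are universal and are fixed in Appendix B. Penalization by dimension follows Barron, Birgé and Massart [11].

Throughout, a maximizer means any measurable choice within $1$ of the supremum. If the feasible set is empty or the supremum is infinite, the estimator is arbitrary.

## 4 Theoretical results

### 4.1 Results

Say that a set $\mathcal P$ of nondegenerate Gaussian laws has *complexity at most $V$* if there are $N$ polynomial maps, of degree at most $g\ge1$ in $D\ge1$ variables, such that:

- for each $\mathcal N(\mu,\Sigma)\in\mathcal P$, a positive multiple of $(\Sigma^{-1},\Sigma^{-1}\mu,1)$ is in the range of one of the maps;
- $D\log(eg)+\log N\le V$.

**Lemma 4.1.** *The model $\mathcal P_\ell$ has complexity at most $6D_\ell$. The model given by $\Theta(L,r,S,q)$, with fixed or free noise variance, has complexity $\lesssim SL\log(2mLr(q+1))$.*

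**Theorem 4.2 (Oracle inequality).** *There are universal constants $c_1,C_1,C_2>0$ with the following property. Consider finitely many models $\mathcal Q_\ell$ of complexity at most $V_\ell\le c_1n$, with $\sum_\ell e^{-V_\ell}\le1$. Let $\check p$ maximize $\sum_i\log p(Y_i)-C_1V_\ell$ over $\ell$ and $p\in\mathcal Q_\ell$. For every nondegenerate Gaussian $p_*$ and every $t\ge0$, with probability at least $1-e^{-t}$,*

$$
h^2(\check p,p_*)\le C_2\inf_{\ell,\ p\in\mathcal Q_\ell}\Big\{h^2(p,p_*)+\frac{V_\ell+t}n\Big\}.
$$

For a single model, $\check p$ is the MLE. The restriction $V\le c_1n$ can then be dropped, because $h^2\le2$.

The next theorem is our main result.

**Theorem 4.3 (Exact and adaptive minimax rate).** *Assume (2) and (3). For all $n,m\ge1$ and $\sigma\in(0,1]$,*

$$
\inf_{\tilde p}\sup_{p_*\in\mathcal F}\mathbb E\,h^2(\tilde p,p_*)\asymp\epsilon_{n,m}^2,
$$

*where the infimum is over all estimators, including those that use $\beta,K,\sigma$ and $(a_j)$. The estimator (5) uses none of these. Whenever $\beta\le\bar\beta$, it satisfies, for a constant $C$ and all $t\ge0$,*

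$$
\sup_{p_*\in\mathcal F}\mathbb P\Big(h^2(\hat p,p_*)>C\big(\epsilon_{n,m}^2+t/n\big)\Big)\le e^{-t}.
$$

**Theorem 4.4 (Fully trained networks).** *Assume (2) and (3). There is an architecture with $L\lesssim\log(2m)$, $r\lesssim m$, $q\le m$, $S\lesssim n\epsilon_{n,m}^2\log(2m)$ and $B\lesssim\sqrt m$ whose sieve MLE satisfies*

$$
\sup_{p_*\in\mathcal F}\mathbb E\,h^2(p_{\hat\theta},p_*)\lesssim\epsilon_{n,m}^2\log^3(2m).
$$

*The noise variance may be set to its true value or estimated together with $\theta$.*

**Corollary 4.5.** *Let $\sigma=1$, so that $k_0=\min\{m,(nm)^\rho\}$, and put $k_*=\min\{m,(nm^2)^{1/(4s+1)}\}$. If $k_0\ge n$, the minimax risk is of order one. Otherwise it is of order $\min\{1,E/n\}$, with $E$ given below. In the polynomial cases, $\alpha\ge2s$ and $\alpha>\max\{1,1/(2s)\}$.*

| $a_j$ | Regime | $E$ |
|---|---|---|
| $e^{-j}$ | all | $k_0\min\{m,\log(2n)\}$ |
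| $j^{-\alpha}$ | $n\ge m^{4s-1}$ | $m\min\{m,(n^{2s+1}m^{1-2s})^{1/(4s\alpha)}\}$ |
| $j^{-\alpha}$ | $n<m^{4s-1}$, $\alpha<2s+1$ | $k_*^{1+2s/\alpha}$ |
| $j^{-\alpha}$ | $n<m^{4s-1}$, $\alpha=2s+1$ | $(nm^2)^\rho\log(ek_0/k_*)$ |
| $j^{-\alpha}$ | $n<m^{4s-1}$, $\alpha>2s+1$ | $k_0\max\{m,nm^{1-2s}\}^{1/\alpha}$ |

*If $s>1/2$ and the eigenvalues are unrestricted, the risk is of order $\min\{1,k_*^2/n\}$. It tends to zero if and only if $m=o(n^{\max\{1/2,\ s-1/4\}})$.*

### 4.2 Comparison with the earlier bound

**Fixed designs.** No architecture makes (4) of smaller order than $n^{-2\beta/(2\beta+d)}$. For fixed $m$, Theorems 4.3 and 4.4 both give $1/n$. The estimator (5) needs no eigenvalue condition for this, since its largest model contains every nondegenerate Gaussian law. Sample moments also achieve $m^2/n$, so the main content of (1) is its exact dependence on $m$, $\sigma$ and the spectrum.

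**Small eigenvalues.** The proof in [1] equates the Frobenius norm of the discarded part of $\Gamma$ with $(\sum_{j>q}\lambda_j^2)^{1/2}$. This is exact for eigenpairs under counting measure on $\mathcal D$, but not for those in $L^2([0,1]^d)$. A loading with small $L^2$ norm can peak at the design points. The term $(a_j/m)^{1-\rho}$ in $b_j$ measures this effect, and the lower bound shows that it cannot be omitted.

## 5 Conclusion

We have determined the minimax Hellinger rate of Gaussian distillation and shown that a DLF model fitted by penalized likelihood attains it.

Three questions remain. First, we do not know whether a logarithmic factor is necessary for fully trained networks. Second, our theorems concern near-global maximizers, so they do not describe the iterates of the EM algorithm. Third, the exact rate is proved only under (2) and (3), and only for the law on the design. Clustered designs and new inputs require a separate analysis.

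## Appendix A. Auxiliary Lemmas

### A.1 Gaussian likelihoods

For $p_*=\mathcal N(\mu_*,\Sigma_*)$ and $p=\mathcal N(\mu,\Sigma)$, define $v_p=(H,u)$ by

$$
H=\Sigma_*^{1/2}\Sigma^{-1}\Sigma_*^{1/2}-\mathbb I,\qquad u=\Sigma_*^{1/2}\Sigma^{-1}(\mu-\mu_*),
$$

and put $|v_p|^2=\|H\|_F^2+\|u\|^2$. All constants in this subsection are universal. The first lemma collects standard comparisons; see [12] for analogues in total variation.

**Lemma A.1.**

*(a) We have $\mathrm{KL}(p_*\|p)\ge\frac18\min\{|v_p|^2,|v_p|\}$ and $h^2(p,p_*)\asymp\min\{1,|v_p|^2\}$. If $|v_p|\le1/2$, then $\mathrm{KL}(p_*\|p)\le|v_p|^2$.*

*(b) Put $\Delta=\|\mu-\mu_*\|^2/\sigma^2+\|\Sigma-\Sigma_*\|_F^2/(2\sigma^4)$. If $\Sigma,\Sigma_*\succeq\sigma^2\mathbb I$, then $\mathrm{KL}(p_*\|p)\le\Delta$. If also $\Sigma,\Sigma_*\preceq2\sigma^2\mathbb I$, then $h^2(p,p_*)\gtrsim\min\{1,\Delta\}$.*

*(c) If $\Sigma_0\succeq\sigma^2\mathbb I$, the divergence between $\mathcal N(\mu,\Phi\Phi^\top+\Sigma_0)$ and $\mathcal N(\mu',\Phi'\Phi'^\top+\Sigma_0)$ is at most $(\|\mu-\mu'\|^2+\|\Phi-\Phi'\|_F^2)/(2\sigma^2)$.*

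*Proof.* (a) Let $\eta_i>-1$ be the eigenvalues of $H$, and let $u_i$ be the coordinates of $u$ in its eigenbasis. Gaussian integration gives

$$
\mathrm{KL}(p_*\|p)=\frac12\sum_i\Big\{\eta_i-\log(1+\eta_i)+\frac{u_i^2}{1+\eta_i}\Big\},
$$

$$
-\log\Big(1-\frac{h^2}2\Big)=\frac14\sum_i\Big\{\log\Big(1+\frac{\eta_i^2}{4(1+\eta_i)}\Big)+\frac{u_i^2}{(1+\eta_i)(2+\eta_i)}\Big\}.
$$

The quantity $\eta-\log(1+\eta)$ is at least $\eta^2/(2+2|\eta|)$, and it is at most $\eta^2$ when $|\eta|\le1/2$. This proves both bounds on the divergence, and hence the upper bound on $h^2$. The second display is $\gtrsim|v_p|^2$ if all $\eta_i\le1$, and is at least $\frac14\log\frac98$ otherwise.

(b) With $G=\Sigma-\Sigma_*$ and $y=\mu-\mu_*$, the symmetrized divergence equals

$$
\tfrac12\operatorname{tr}(\Sigma^{-1}G\Sigma_*^{-1}G)+\tfrac12y^\top(\Sigma^{-1}+\Sigma_*^{-1})y\le\Delta.
$$

Since $H=-\Sigma_*^{1/2}\Sigma^{-1}G\Sigma_*^{-1/2}$, the additional assumption gives $|v_p|^2\gtrsim\Delta$. Now apply (a).

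(c) The two laws are mixtures of $\mathcal N(\mu+\Phi z,\Sigma_0)$ and $\mathcal N(\mu'+\Phi'z,\Sigma_0)$ over a standard Gaussian $z$. Use joint convexity of the divergence. ∎

Put $z_i=\Sigma_*^{-1/2}(Y_i-\mu_*)$. For $v=(H,u)$ with $H$ symmetric, let

$$
W(v)=\frac1n\sum_{i=1}^n\Big\{u^\top z_i-\tfrac12(z_i^\top Hz_i-\operatorname{tr}H)\Big\}.
$$

This is linear in $v$, and

$$
\frac1n\sum_{i=1}^n\log\frac p{p_*}(Y_i)=W(v_p)-\mathrm{KL}(p_*\|p).\tag{6}
$$

We use Warren's theorem [13]: $T\ge D$ polynomials of degree at most $g$ in $D$ variables realize at most $(4egT/D)^D$ sign vectors in $\{-1,1\}^T$. The packing step below is Dudley's probabilistic argument [14]. Related covering bounds for polynomial images appear in [15].

**Lemma A.2.** *Let $\mathcal P$ have complexity at most $V$, and let $t\ge0$ satisfy $V+t\le n$. With probability at least $1-e^{-V-t}$,*

$$
|W(v_p)|\le C_3|v_p|\sqrt{(V+t)/n}\qquad\text{for all }p\in\mathcal P.
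$$

*Proof.* **Packing the directions.** Let $U=\{v_p/|v_p|:p\in\mathcal P,\ v_p\ne0\}$, and take $Z$ points of $U$ at mutual distance at least $\varepsilon\le1$. A standard Gaussian linear functional has opposite signs at two given points with probability at least $\varepsilon/\pi$. By a union bound, some $T=\lceil D+2\pi\varepsilon^{-1}\log Z\rceil$ functionals give the points distinct sign vectors with no zero entry.

The vector $v_p$ is a linear function of $(\Sigma^{-1},\Sigma^{-1}\mu,1)$. Warren's theorem therefore gives $Z\le N(4egT/D)^D$. Since $T/D\le(4\pi/\varepsilon)(1+\log Z/(2D))$, we obtain

$$
\log Z\le V+D\log(16\pi/\varepsilon)+\tfrac12\log Z.
$$

Hence $\log Z\le2V\log(16e\pi/\varepsilon)$.

**Chaining.** Every $v$ with $|v|\le1/2$ equals $v_p$ for some Gaussian $p$. By (6) and Lemma A.1(a), $\mathbb Ee^{nW(v)}\le e^{n|v|^2}$ for such $v$. Chernoff's bound gives, for all $v$ and $x>0$,

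$$
\mathbb P\big(|W(v)|>4|v|(\sqrt{x/n}+x/n)\big)\le2e^{-x}.
$$

Using $2^{-i}$-nets of $U$, write each element of $U$ as a sum over $i\ge0$ of increments of norm at most $3\cdot2^{-i}$. There are at most $e^{CV(i+1)}$ possible increments at step $i$. Apply the tail bound to each with $x=C'(V+t)(i+1)$. For large $C'$ the total failure probability is at most $e^{-V-t}$, and the bounds sum to $O(\sqrt{(V+t)/n})$. ∎

### A.2 Approximation on the design

Let $P_l$ be the orthogonal projection onto $\operatorname{range}F_l$. Let $P_l'$ project onto the span of the left singular vectors of $F_l$ with singular value at least $\tau$. The ranges of the $P_l$ are nested. Every $y\in\operatorname{range}P_l'$ equals $F_lc$ for some $c$ with $\|c\|\le\|y\|/\tau$.

**Lemma A.3.** *The subnetworks of Section 3.1 can be chosen with values in $[0,1]$, parameters in $[-1,1]$, bounded width and depth $\lesssim\log(2m)$. Moreover $P_{\bar l}=P'_{\bar l}=\mathbb I$, and for $f\in\mathcal H_d^\beta(K)$ with $\beta\le\bar\beta$,*

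$$
\|(\mathbb I-P_l)f_{\mathcal D}\|^2\le\|(\mathbb I-P_l')f_{\mathcal D}\|^2\lesssim m2^{-2l\beta}.
$$

*Proof.* A nonnegative quantity held in two units can be doubled by one layer with unit weights. So each factor $2^l(2^{-l}-|x^{(i)}-u_i2^{-l}|)_+$ is computed exactly in depth $O(l+1)$. By [3, Lemma A.3], the product of a fixed number of inputs in $[0,1]$ is computed within $\varepsilon\le1/2$ by a $[0,1]$-valued network with parameters in $[-1,1]$, bounded width and depth $O(\log(1/\varepsilon))$. This proves the first claim. The matrix $F_l$ then differs from the exact feature matrix by at most $\tau$ in spectral norm.

At level $\bar l$, each design point has a hat function that is at least $2^{-d}$ there and vanishes at all other design points, by (2). Thus the $m$-th singular value of $F_{\bar l}$ is at least $2^{-d}-\tau\ge\tau$.

The hats of level $l$ sum to one. Multiplying each by the Taylor polynomial of $f$ at its node gives an approximation with uniform error $\lesssim2^{-l\beta}$. Its coefficients are bounded, so the coefficient vector satisfies $\|c\|\lesssim\sqrt m$. Passing to $F_lc$ and then to $P_l'F_lc$ adds an error of at most $2\tau\|c\|\lesssim\sqrt m\,2^{-l\beta}$. ∎

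For $\mathcal I\subset\{1,2,\dots\}$, write $\Gamma_{\mathcal I}=\sum_{i\in\mathcal I}\phi_{i,\mathcal D}\phi_{i,\mathcal D}^\top$. The vectors $\phi_{i,\mathcal D}$ need not be orthogonal. The next lemma gives the substitutes for orthogonality that we need.

**Lemma A.4.** *Let $p_*\in\mathcal F$.*

*(a) We have $\lambda_{2j-1}(\Gamma)\lesssim mb_j$ whenever $1\le2j-1\le m$.*

*(b) Let $s>1/2$ and $\mathcal I\subset[j,\infty)$. Let $P$ be an orthogonal projection with $\|(\mathbb I-P)\phi_{i,\mathcal D}\|^2\le\eta$ for all $i\in\mathcal I$. Then*

$$
\|(\mathbb I-P)\Gamma_{\mathcal I}\|_F^2\lesssim jma_j(\eta+m^{1-2s}),\qquad\|\Gamma_{\mathcal I}\|_F^2\lesssim jma_j(ma_j+m^{1-2s}).
$$

*Proof.* **One dyadic block.** Let $\mathcal J\subset[J,2J)$. Blocks with $a_J=0$ vanish and are ignored. We claim that, for a constant $C_4$ and every real $k\ge m$,

$$
\sum_i\lambda_i(\Gamma_{\mathcal J})\,\mathbf 1\{\lambda_i(\Gamma_{\mathcal J})>C_4ka_J\}\lesssim mJk^{-2s}.\tag{7}
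$$

Choose cubes $Q_u\subset[0,1]^d$ of side $\delta k^{-1/d}/3$ with $x_u\in Q_u$. They are disjoint by (2). Let $(Tf)_u$ be the value at $x_u$ of the $L^2(Q_u)$-projection of $f$ onto polynomials of degree less than $\beta$. Equivalence of norms on polynomials gives $(Tf)_u^2\lesssim k\int_{Q_u}f^2$, and hence $\|Tf\|^2\lesssim k\|f\|_{L^2}^2$. Applying the same local bound to a Taylor remainder gives $|\phi_i(x_u)-(T\phi_i)_u|\lesssim k^{-s}$.

Let $X$ have columns $T\phi_i$, $i\in\mathcal J$. The matrix with columns $\phi_{i,\mathcal D}$ is $X+E$, where $\|E\|_F^2\lesssim mJk^{-2s}$. By $L^2$-orthogonality, $\|X\|_2^2\lesssim ka_J$. If $z$ is a unit right singular vector of $X+E$ with singular value $\varsigma\ge2\|X\|_2$, then $\|Ez\|\ge\varsigma/2$. Summing the squares over these orthonormal vectors proves (7).

**Part (a).** Split $[j,\infty)$ into blocks with $J=j,2j,4j,\dots$. In each block take $k(J)=\max\{m,(mJ/(ja_J))^\rho\}$, so that $mJk(J)^{-2s}\le jk(J)a_J$. By (7),

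$$
\Gamma_{[j,\infty)}=G'+G'',\qquad G',G''\succeq0,\qquad\|G'\|_2+\frac{\operatorname{tr}G''}j\lesssim\sum_Jk(J)a_J.
$$

By (3) and $\gamma(1-\rho)>\rho$,

$$
\sum_Jk(J)a_J\le\sum_J\big\{ma_J+m^\rho(J/j)^\rho a_J^{1-\rho}\big\}\lesssim mb_j.
$$

The first $j-1$ factors contribute a matrix of rank less than $j$. Weyl's inequality gives $\lambda_{2j-1}(\Gamma)\le\|G'\|_2+\lambda_j(G'')\lesssim mb_j$.

**Part (b).** For $\mathcal J=\mathcal I\cap[J,2J)$, split $\Gamma_{\mathcal J}=G'+G''$ into its spectral parts at most and above $t=C_4ma_J$. Applying (7) with $k=2^im$ and using $s>1/2$ gives

$$
\|G''\|_F^2\lesssim\sum_{i\ge0}2^{i+1}t\,mJ(2^im)^{-2s}\lesssim tJm^{1-2s}.
$$

Since $G'^2\preceq t\Gamma_{\mathcal J}$, we have $\|(\mathbb I-P)G'\|_F^2\le tJ\eta$. Also $\|G'\|_F^2\le Jt^2$. Now add the Frobenius norms over the blocks. Because $\gamma>1$, we have $\sum_J(Ja_J)^{1/2}\lesssim(ja_j)^{1/2}$, which gives both claims. ∎

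Define

$$
k_*=\min\{m,(nM^2)^{1/(4s+1)}\},\qquad\omega=\sqrt{k_*/n},\qquad q_*=\#\{1\le j\le m:w_j\ge\omega\}.
$$

Call the design *coarse* if $k_*=m$ and *fine* otherwise.

**Lemma A.5.** *Suppose that $k_0<n$. Then $\omega<1$, $q_*\lesssim k_*$, and $1\le k_*\le k_j\le nw_j^2$ for $0\le j\le q_*$. Moreover,*

$$
\sum_{q_*<j\le m}(Mb_j)^2\lesssim(q_*+1)\omega^2\le\frac1n\sum_{j=0}^{q_*}k_j\le R\lesssim\frac1n\sum_{j=0}^{q_*}k_j.\tag{8}
$$

*(i) In the coarse case, $\omega/M\le\min\{m^{-2s},(a_j/m)^{1-\rho}\}$ for $1\le j\le q_*$.*

*(ii) In the fine case, $s>1/2$, $Mm^{-2s}<\omega$, $Ma_{q_*+1}\le A\omega$, and $w_j=\min\{1,Ma_j\}$ for $1\le j\le q_*$.*

*Proof.* For $w>0$, the inequality $nw^2\ge\min\{m,(nMw)^\rho\}$ is equivalent to $w\ge\omega$, and the same holds with strict inequalities. Taking $w=1$ gives $\omega<1$. Taking $w=\omega$ shows that the minimum equals $k_*$ there. The bounds on $k_j$ follow by monotonicity.

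If $q_*<m$, then $Mb_{q_*+1}<\omega$. By (3), $b_i\le A(j/i)^{\gamma(1-\rho)}b_j$ for $i\ge j$, and $\gamma(1-\rho)>\max\{1-\rho,\rho\}\ge1/2$. Summing gives the first inequality in (8), and the others follow.

Next observe that if $a_j\ge m^{-2s}$, then $b_j=a_j\ge(a_j/m)^{1-\rho}\ge m^{-2s}$. Otherwise $b_j=(a_j/m)^{1-\rho}<m^{-2s}$.

In the coarse case, $nM^2\ge m^{4s+1}$ gives $\omega\le Mm^{-2s}$. This proves (i), and $q_*\le m=k_*$.

In the fine case, $1>\omega=Mk_*^{-2s}>Mm^{-2s}\ge m^{1-2s}$, so $s>1/2$. For $1\le j\le q_*$ we get $b_j=a_j\ge k_*^{-2s}$, and (3) yields $q_*\lesssim k_*$. Finally, $Ma_{q_*+1}<\omega$ if $q_*<m$, while $Ma_{m+1}\le AMm^{-2s}<A\omega$. ∎

**Lemma A.6.** *Suppose that $k_0<n$ and $\beta\le\bar\beta$. There is an index $\ell$ with $D_\ell\lesssim nR$ such that, for every $p_*\in\mathcal F$:*

*(a) some $p\in\mathcal P_\ell$ has $h^2(p,p_*)\lesssim R$;*

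*(b) some $p\in\mathcal P_\ell$ with noise variance $\sigma^2$, $g_j\in\operatorname{range}P'_{l_j}$ and $\|g_j\|\lesssim\sqrt m$ has $h^2(p,p_*)\lesssim R\log(2m)$.*

*Proof.* **Coarse designs.** Keep the mean and the leading $\min\{2q_*,m\}$ principal components of $\Gamma$, all at level $\bar l$. Then $D_\ell\lesssim(q_*+1)m\le nR$. By Lemma A.4(a), these vectors have norm $\lesssim\sqrt m$. By Lemmas A.1(b) and A.4(a) and by (8),

$$
h^2\lesssim\sigma^{-4}\sum_{i>2q_*}\lambda_i(\Gamma)^2\lesssim\sum_{q_*<j\le m}(Mb_j)^2\lesssim R.
$$

This proves both parts. From now on the design is fine.

**Choosing the levels.** For $0\le j\le q_*$, put $l_j=\bar l$ if $k_j=m$. Otherwise let $l_j$ be the least $l$ with $2^{ld}\ge k_j$. The levels are nonincreasing and $2^{l_jd}\asymp k_j$, so $D_\ell\lesssim nR$. The definition of $k_j$ gives

$$
w_jM2^{-2l\beta}\le2^{ld}/n\qquad(l_j\le l<\bar l).\tag{9}
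$$

We take $g_j=P_{l_j}\phi_{j,\mathcal D}$ for (a) and $g_j=P'_{l_j}\phi_{j,\mathcal D}$ for (b). In both cases $\|g_j\|\le K\sqrt m$. We pass from $p_*$ to $p$ in three steps and use the triangle inequality for $h$.

**Discarding the tail.** By Lemmas A.1(b), A.4(b) and A.5(ii), removing the factors $j>q_*$ costs, in $h^2$, at most a constant times

$$
(q_*+1)Ma_{q_*+1}\big(Ma_{q_*+1}+Mm^{-2s}\big)\lesssim(q_*+1)\omega^2\le R.
$$

**Projecting the strong factors.** Let $q_0$ be the last index $j\le q_*$ with $w_j=1$. All $j\le q_0$ have level $l_0$. By Lemmas A.1(c) and A.3 and by (9), projecting these vectors, including the mean, costs $\lesssim(q_0+1)2^{l_0d}/n\lesssim R$. The cost is zero if $l_0=\bar l$.

**Projecting the weak factors.** For $l<\bar l$, let $\mathcal I_l=\{j:q_0<j\le q_*,\ l_j\le l\}$, and let $i_l$ be its least element. Levels with empty $\mathcal I_l$ are omitted below. We have $w_{i_l}=Ma_{i_l}$ and $m^{-2s}\lesssim2^{-2l\beta}$. For every $\mathcal I\subset\mathcal I_l$, Lemmas A.3 and A.4(b) therefore give

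$$
\sigma^{-4}\|\Gamma_{\mathcal I}-P_l\Gamma_{\mathcal I}P_l\|_F^2\le2\sigma^{-4}\|(\mathbb I-P_l)\Gamma_{\mathcal I}\|_F^2\lesssim E_l:=i_lw_{i_l}M2^{-2l\beta}.\tag{10}
$$

The same holds for $P'_l$.

We claim that $\sum_lE_l\lesssim R$. For $l\ge l_0$ we have $i_l=q_0+1$, and by (9) these terms sum to $O((q_0+1)2^{l_0d}/n)$. For $l<l_0$ we have $i_l=\#\{0\le j\le q_*:l_j>l\}$. So (9) gives

$$
\sum_{l<l_0}E_l\le\frac1n\sum_{j=0}^{q_*}\sum_{l<l_j}2^{ld}\lesssim R.
$$

For (a), telescoping shows that the change in covariance is

$$
\sum_{l<\bar l}\big(P_{l+1}\Gamma_{\mathcal I_l}P_{l+1}-P_l\Gamma_{\mathcal I_l}P_l\big).
$$

The maps $G\mapsto P_lGP_l$ are nested orthogonal projections for the Frobenius inner product. The summands are therefore mutually orthogonal, and each has squared norm $\lesssim\sigma^4E_l$ by (10). Lemma A.1(b) bounds the cost by $O(R)$.

For (b), group the factors by the value of $l_j$ and apply (10) to each group. The Cauchy–Schwarz inequality bounds the cost by a constant times $\bar l\sum_lE_l\lesssim R\log(2m)$. ∎

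### A.3 Bump functions

**Lemma A.7.** *Let $1\le k\le m$ be an integer and let $a,y>0$. Assume one of the following:*

*(i) $y\lesssim\min\{a,k^{-2s}\}$;*

*(ii) $k=m$ and $y\le\min\{m^{-2s},(a/m)^{1-\rho}\}$.*

*Then there is a linear map $T$ from $\mathbb R^k$ to smooth functions with $\|(T\xi)_{\mathcal D}\|^2=(my/k)\|\xi\|^2$ for all $\xi$. For $\xi\in[-1,1]^k$, it satisfies $\|T\xi\|_{\mathcal H^\beta_d}\lesssim1$ and $\|T\xi\|_{L^2}^2\lesssim a$.*

*Proof.* Fix a smooth $[0,1]$-valued function that equals one on a unit cube and is supported in the open concentric cube of twice the side. Rescale it to cubes of side $t\le1$ whose open doubles are disjoint. Any combination of these bumps with bounded coefficients has supremum norm $\lesssim1$ and Hölder norm $\lesssim t^{-\beta}$.

(i) We first find $k$ such cubes of side $\asymp k^{-1/d}$, each containing $\gtrsim m/k$ design points. If $k>2^{-2d-1}m$, take cubes of side $\delta m^{-1/d}/2$ centered at $k$ design points.

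Otherwise, partition $[0,1]^d$ into $Q^d$ equal cubes, with $Q=\lceil8k^{1/d}/\delta\rceil$. By (2), each holds at most $2^d\max\{1,m/(\delta Q)^d\}$ points. The cubes holding at least $m/(2Q^d)$ points contain at least half of the design. Their number is therefore at least $2^{-d-1}\min\{m,(\delta Q)^d\}\ge2^dk$. Choose $k$ of them whose grid indices agree modulo two in every coordinate.

Scale each bump, by a factor that is bounded above, so that its squared norm on $\mathcal D$ is $m/k$. Call the results $\chi_u$ and put $T\xi=\sqrt y\sum_u\xi_u\chi_u$. The three properties follow.

(ii) Use the same formula with bumps on cubes of side $\delta y^{1/(2\beta)}/2$ centered at all design points. The doubles are disjoint because $y\le m^{-2s}$. The Hölder norm is bounded, and $\|T\xi\|_{L^2}^2\lesssim my^{1+1/(2s)}=my^{1/(1-\rho)}\le a$. ∎

## Appendix B. Proofs

### Proof of Lemma 4.1

**Fixed body.** For $\Sigma=\Phi\Phi^\top+t\mathbb I$ with $\Phi=(g_1,\dots,g_q)$,

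$$
\Sigma^{-1}=t^{-1}\mathbb I-\Phi\,\{t(t\mathbb I+\Phi^\top\Phi)\}^{-1}\Phi^\top.
$$

Write the middle matrix as $UU^\top$ with $U$ lower triangular, and put $\Psi=\Phi U$. Column $j$ of $\Psi$ is a combination of $g_j,\dots,g_q$. It lies in $\operatorname{range}F_{l_j}$, because the levels are nonincreasing.

Hence $(\Sigma^{-1},\Sigma^{-1}g_0,1)$ is a polynomial of degree at most three in $t^{-1}$ and the $D_\ell$ coefficients of $g_0$ and $\Psi$. Finally, $(D_\ell+1)\log(3e)\le6D_\ell$.

**Fully trained networks.** We use the layerwise partition of [16]. Let $r'=r+d+2q+2$. There are at most $((L+1)r'^2)^S$ ways to choose the free parameters.

Fix one choice, and fix the on/off states of the units in all earlier layers at all design points. The inputs to the next layer are then at most $mr'$ polynomials of degree at most $L+1$ in at most $S$ variables. They realize at most $(4e(L+1)mr')^S$ on/off patterns. This follows from Warren's theorem after subtracting a small positive constant to remove zeros, and it is trivial if there are fewer polynomials than variables. Truncation at $\pm B$ counts as one more layer.

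The parameter set thus splits into $N$ pieces, with $\log N\lesssim SL\log(2mLr')$. On each piece the outputs on $\mathcal D$ are polynomials of degree at most $L+1$. There,

$$
\det(\Sigma)\,(\Sigma^{-1},\Sigma^{-1}\mu,1)=(\operatorname{adj}\Sigma,\ (\operatorname{adj}\Sigma)\mu,\ \det\Sigma)
$$

is a polynomial of degree at most $2m(L+1)$ in the parameters and the noise variance. ∎

### Proof of Theorem 4.2

Since $h^2\le2$, we may assume $t\le c_1n$. Put $\eta_\ell=C_3\sqrt{(V_\ell+t)/n}$ and $C_1=4C_3^2$. Choose $c_1\le1/2$ so small that every $\eta_\ell\le1/16$.

By Lemma A.2, with probability at least $1-e^{-t}$ we have $|W(v_p)|\le\eta_\ell|v_p|$ for all $\ell$ and $p\in\mathcal Q_\ell$. We work on this event. By (6), the criterion divided by $n$ is, up to a term free of $(\ell,p)$,

$$
\Lambda(\ell,p)=W(v_p)-\mathrm{KL}(p_*\|p)-C_1V_\ell/n.
$$

For $x\ge0$ we have $\eta_\ell x\le4\eta_\ell^2+\frac1{16}\min\{x^2,x\}$. Lemma A.1(a) then gives

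$$
\Lambda(\ell,p)\le C_1t/n-\tfrac1{16}\min\{1,|v_p|^2\}.
$$

In particular, the supremum is finite. If $|v_p|\le1/2$, the same lemma gives

$$
\Lambda(\ell,p)\ge-2|v_p|^2-\eta_\ell^2-C_1V_\ell/n.
$$

Apply the upper bound to $\check p$ and the lower bound to such a $p$. Since $V_\ell\ge1$,

$$
\min\{1,|v_{\check p}|^2\}\lesssim|v_p|^2+(V_\ell+t)/n.
$$

Lemma A.1(a) converts this into the stated inequality. If $|v_p|>1/2$, then $h^2(p,p_*)\gtrsim1$ and the inequality is trivial. ∎

### Proof of Theorem 4.3

**Upper bound.** Take $c_0=c_1/6$, $C_0=6C_1$ and $V_\ell=6D_\ell$. The index $\ell$ is determined by the sequence $(N_{l_j})$, so at most $2^{D-1}$ indices have $D_\ell=D$. Hence $\sum_\ell e^{-V_\ell}\le1$, and Theorem 4.2 applies by Lemma 4.1.

If $R\ge1$, the bound is trivial. If $R<1$, then $k_0<n$, and we take $\ell$ from Lemma A.6. If $D_\ell>c_0n$, then $R\gtrsim1$ and the bound is again trivial. Otherwise Theorem 4.2 and Lemma A.6(a) give the tail bound. Integrating over $t$ bounds the risk.

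**Reducing the lower bound to $R<1$.** As functions of $n$, the minimax risk is nonincreasing, $nR$ is nonincreasing in neither direction of decay but nondecreasing, and $R\to0$. If $R(n)\ge1$, the first $n'>n$ with $R(n')<1$ therefore has $R(n')\ge(n'-1)/n'\ge1/2$. So we may assume $R<1$, and Lemma A.5 applies.

Put $q=\min\{q_*,\lfloor k_*/8\rfloor\}$, $\kappa_j=\lceil k_j\rceil$ and $\kappa=\sum_{j=0}^q\kappa_j$. We have $q_*+1\lesssim q+1$, and $(k_j)$ is nonincreasing. By (8),

$$
nR\lesssim\kappa\le2n.\tag{11}
$$

Each loading will be a fixed function plus an orthogonal perturbation, as is usual for spiked covariance models [17]. The additional difficulty is to keep the loadings exactly orthogonal and inside the Hölder ball. Call two functions *doubly orthogonal* if they are orthogonal both in $L^2$ and on $\mathcal D$.

Set $\nu_0=1$. For $1\le j\le q$, set $\nu_j=\omega$ in the coarse case and $\nu_j=w_j$ in the fine case. Then $\nu_j\le1$ and $\kappa_j\le2n\nu_j^2$.

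**Constructing the fixed parts.** For $j=1,\dots,q$ in turn, apply Lemma A.7 with $a=a_j$ and $y=\nu_j/M$. In the coarse case take $k=m$; condition (ii) holds by Lemma A.5(i). In the fine case take $k=4j$; condition (i) holds because $y\le a_j\le Aj^{-2s}$.

Double orthogonality to $e_1,\dots,e_{j-1}$ imposes at most $2(j-1)\le k/2$ linear constraints. A vertex of the resulting section of $[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$. Shrink it to squared norm $k/2$, and let $e_j$ be its image under $T$. Then

$$
\|e_{j,\mathcal D}\|^2=\sigma^2\nu_j/2,\qquad\|e_j\|_{\mathcal H_d^\beta}\lesssim1,\qquad\|e_j\|_{L^2}^2\lesssim a_j.
$$

**Constructing the perturbations.** For $0\le j\le q$, apply Lemma A.7 with $k=\kappa_j$, $y=\kappa_j/(nM\nu_j)$ and $a=a_j$, where $a_0=1$. In the coarse case with $j\ge1$, we have $k=m$ and $y=\omega/M$, so (ii) holds. In all other cases (i) holds. Indeed, $k_j^{2s+1}\le nMw_j$ gives $y\lesssim\kappa_j^{-2s}\le1$, and $y\le2w_j/M\le2a_j$ when $j\ge1$. We obtain maps $T_j$ with

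$$
\|(T_j\xi_j)_{\mathcal D}\|^2=\frac{\sigma^2\|\xi_j\|^2}{n\nu_j}.\tag{12}
$$

Let $\Xi$ be the compact set of $\xi=(\xi_0,\dots,\xi_q)\in[-1,1]^\kappa$ for which $e_1,\dots,e_q,T_1\xi_1,\dots,T_q\xi_q$ are pairwise doubly orthogonal. For $\xi\in\Xi$, define $p_\xi$ by

$$
\phi_0=\zeta T_0\xi_0,\qquad\phi_j=\zeta(e_j+T_j\xi_j)\quad(1\le j\le q),\qquad\phi_j=0\quad(j>q).
$$

For a small enough constant $\zeta\le1/2$, every $p_\xi$ belongs to $\mathcal F$.

**Bounding distances within the family.** Let $\Gamma_\xi$ be the matrix $\Gamma$ of $p_\xi$. Write $\mathbf e_j=e_{j,\mathcal D}$ and $\mathbf t_j=(T_j\xi_j)_{\mathcal D}$. By (12), $\|\mathbf t_j\|^2\le2\sigma^2\nu_j$. Orthogonality on $\mathcal D$ gives $\|\Gamma_\xi\|_2\le\sigma^2$ and

$$
\|\Gamma_\xi-\Gamma_0\|_F^2=\zeta^4\sum_{j=1}^q\big(2\|\mathbf e_j\|^2+\|\mathbf t_j\|^2\big)\|\mathbf t_j\|^2\le\frac{3\zeta^4\sigma^4}n\sum_{j=1}^q\kappa_j.
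$$

By Lemma A.1(b),

$$
\mathrm{KL}(p_\xi\|p_0)\le\zeta^2\kappa/n.\tag{13}
$$

For $\xi,\xi'\in\Xi$ we have $(\Gamma_\xi-\Gamma_{\xi'})\mathbf e_j=\zeta^2\|\mathbf e_j\|^2(\mathbf t_j-\mathbf t_j')$. The $\mathbf e_j$ are orthogonal, so

$$
\|\Gamma_\xi-\Gamma_{\xi'}\|_F^2\ge\frac{\zeta^4\sigma^4}{2n}\sum_{j=1}^q\|\xi_j-\xi_j'\|^2.
$$

The squared distance between the means is $\zeta^2\sigma^2\|\xi_0-\xi_0'\|^2/n$. Since $\|\xi-\xi'\|^2\le4\kappa\le8n$, Lemma A.1(b) yields

$$
h^2(p_\xi,p_{\xi'})\gtrsim\|\xi-\xi'\|^2/n.\tag{14}
$$

**Constructing the prior.** Draw $\xi_0$ uniformly from $[-1,1]^{\kappa_0}$, and put $H_0=\mathbb R^{\kappa_0}$. For $j\ge1$, let $H_j$ be the subspace of those $\xi_j$ for which $T_j\xi_j$ is doubly orthogonal to $e_1,\dots,e_q$ and to $T_1\xi_1,\dots,T_{j-1}\xi_{j-1}$. Its codimension is at most $4q\le\kappa_j/2$. Draw $\xi_j$ uniformly from $H_j\cap[-1,1]^{\kappa_j}$. This defines a prior $\Pi$ on $\Xi$.

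Vaaler's theorem [18] states that the section of $[-1,1]^k$ by any linear subspace $H$ has volume at least $2^{\dim H}$. For any fixed $z_j$, it follows that

$$
\mathbb E\big[e^{-\pi\|\xi_j-z_j\|^2}\mid\xi_0,\dots,\xi_{j-1}\big]\le2^{-\dim H_j}\int_{H_j}e^{-\pi\|x-z_j\|^2}dx\le2^{-\kappa_j/2}.
$$

Iterating gives

$$
\sup_z\ \mathbb E_\Pi\,e^{-\pi\|\xi-z\|^2}\le2^{-\kappa/2}.\tag{15}
$$

**Bounding the Bayes risk.** Given an estimator $\tilde p$, let $\hat\xi\in\Xi$ minimize $h(\tilde p,p_{\hat\xi})$. Then $h(p_{\hat\xi},p_\xi)\le2h(\tilde p,p_\xi)$.

We use a change of measure, as in [19]. Let $\mathbb P$ be the joint law of $\xi$ and the data, and let $\mathbb Q=\Pi\otimes p_0^{\otimes n}$. Under $\mathbb Q$, the estimate $\hat\xi$ is independent of $\xi$. The inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$, together with (13) and (15), gives

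$$
\pi\,\mathbb E_{\mathbb P}\|\hat\xi-\xi\|^2\ge\kappa\big(\tfrac12\log2-\zeta^2\big)\gtrsim\kappa.
$$

By (14) and (11), $\mathbb E_{\mathbb P}h^2(\tilde p,p_\xi)\gtrsim\kappa/n\gtrsim R$. ∎

### Proof of Theorem 4.4

We may assume $R<1$. Take $\bar\beta=\beta$, and take $\ell$ and $p$ from Lemma A.6(b). Then $g_j=F_{l_j}c_j$ with $\|c_j\|\le2^G$, where $G\lesssim\log(2m)$ is an integer that does not depend on $p_*$.

Place the $N_{l_0}$ feature subnetworks in parallel, padded to equal depth. Double their outputs $G$ times, and use the output weights $2^{-G}c_j$. This network reproduces every $g_j$ exactly on $\mathcal D$, and truncation at a suitable $B\asymp\sqrt m$ has no effect there.

Its parameters lie in $[-1,1]$, its depth is $\lesssim\log(2m)$, and its width is $\lesssim m$. The number of nonzero parameters is at most

$$
S\lesssim N_{l_0}\log(2m)+D_\ell\lesssim nR\log(2m).
$$

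By Lemma 4.1, the sieve with this architecture has complexity $\lesssim nR\log^3(2m)$. It contains a law with $h^2(p,p_*)\lesssim R\log(2m)$. Apply Theorem 4.2 to this single model and integrate over $t$. ∎

### Proof of Corollary 4.5

If $k_0\ge n$, the term $j=0$ of $R$ equals one. Otherwise (8) gives $nR\asymp\sum_{j\le q_*}k_j$.

**Coarse designs.** Here $n\ge m^{4s-1}$ and the sum is $m(q_*+1)$. By Lemma A.5(i), $q_*$ counts the $j\le m$ with $a_j\ge(n^{2s+1}m^{1-2s})^{-1/(4s)}$. This gives the second row. It also gives the first row in this case, because $m=k_0<n$.

**Fine designs.** Here $q_*$ counts the $j\le m$ with $a_j\ge k_*^{-2s}$, and $k_j=\min\{k_0,(nm^2a_j)^\rho\}$ for these $j$. The two entries of this minimum are equal when $1/a_j=\max\{m,nm^{1-2s}\}$.

For $a_j=j^{-\alpha}$ this happens at $j_0=\max\{m,nm^{1-2s}\}^{1/\alpha}$. We have $q_*\asymp k_*^{2s/\alpha}$ and $q_*/j_0\asymp(k_0/k_*)^{(2s+1)/\alpha}$. Summing $j^{-\alpha\rho}$ from $j_0$ to $q_*$ gives the last three rows.

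For $a_j=e^{-j}$ the sum is of order $k_0\log(2m)$. This matches the first row, because $m^{1/(2s)}<n<m^{4s-1}$ implies $\log(2m)\asymp\log(2n)$.

**Unrestricted eigenvalues.** Take $a_j=Aj^{-2s}$. The factor $A$ changes $R$ only by a constant, so the table with $\alpha=2s$ gives $E\asymp k_*^2$. If $k_0\ge n$, then $k_*\ge n$ and the stated rate is again of order one. Finally, $k_*^2/n\to0$ is equivalent to $m=o(n^{\max\{1/2,\ s-1/4\}})$. ∎
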